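\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\pi}
\newcommand{\nm}[1]{\|#1\|_\pi}
\DeclareMathOperator{\ddiv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of accelerated convergence and variance reduction
for Stratonovich-perturbed Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdulle, Pavliotis and Vilmart showed that adding a divergence-free Stratonovich
noise to the overdamped Langevin dynamics can only increase the spectral gap and
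decrease the asymptotic variance. We obtain both inequalities by expanding one
square, that of the gradient of the difference of the two Poisson solutions. The
expansion gives the reduction in variance exactly, and the gap inequality is the
special case where the observable is an eigenfunction. No variational principle
or operator square root is needed, and the perturbation need not be bounded
relative to the original generator. A Gaussian example is worked out explicitly.

\medskip
\noindent{\bf R\'esum\'e.}
Abdulle, Pavliotis et Vilmart ont montr\'e que l'ajout d'un bruit de Stratonovich
\`a divergence nulle \`a la dynamique de Langevin suramortie ne peut qu'augmenter
le trou spectral et diminuer la variance asymptotique. Nous obtenons ces deux
in\'egalit\'es en d\'eveloppant un seul carr\'e, sans principe variationnel ni
racine carr\'ee d'op\'erateur. Un exemple gaussien est trait\'e explicitement.
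\end{abstract}

\section{Introduction}\label{se:intro}

Let $V:\R^d\to\R$ be smooth and let $\pi(dx)=Z^{-1}e^{-V(x)}\,dx$ be a probability
measure, whose density we also call $\pi$. In large dimensions, an expectation
$\pi(\phi)=\int\phi\,d\pi$ is commonly estimated by averaging $\phi$ along a
trajectory of the overdamped Langevin dynamics
\begin{equation}\label{e:lang}
dX(t)=-\nabla V(X(t))\,dt+\sqrt2\,dW_t ,
\end{equation}
with $W$ a standard Brownian motion in $\R^d$. We write $\ip{\cdot}{\cdot}$ and
$\nm{\cdot}$ for the scalar product and norm of $L^2(\pi)$, and $L^2_0(\pi)$ for
the functions of mean zero. Two quantities attached to the generator $\cL$ of
\eqref{e:lang} measure the quality of the sampler. The spectral gap $\lambda_L$,
which is the bottom of the spectrum of $-\cL$ on $L^2_0(\pi)$, is the rate of
relaxation to equilibrium. The asymptotic variance
\begin{equation}\label{e:var}
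\sigma_L^2(\phi)=\ip{\phi-\pi(\phi)}{\psi_L},
\qquad\text{where}\quad -\cL\psi_L=\phi-\pi(\phi),
\end{equation}
gives the size of the fluctuations of the time average \cite{KV}.\footnote{This
is the normalization of \cite{APV}. The variance in the central limit theorem is
$2\sigma_L^2(\phi)$, and the factor does not affect comparisons.}

Both quantities can be improved with a smooth vector field $g$ such that
\begin{equation}\label{e:div}
\ddiv(g\pi)=0 .
\end{equation}
Adding $g$ to the drift leads to the nonreversible samplers studied in
\cite{HHS,HNW,DLP}. Abdulle, Pavliotis and Vilmart \cite{APV} kept reversibility
by letting $g$ act through a Stratonovich noise,
\begin{equation}\label{e:strat}
dX(t)=-\nabla V(X(t))\,dt+\sqrt2\,g(X(t))\circ d\beta_t+\sqrt2\,dW_t ,
\end{equation}
where $\beta$ is a scalar Brownian motion independent of $W$. They proved that
\eqref{e:strat} is at least as good as \eqref{e:lang} for both criteria.
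Quantitative rates for Gaussian targets were recently obtained in \cite{LPV}. The
purpose of this note is to simplify the proof of the comparison.

We denote by $\cL_S$, $\lambda_S$, $\psi_S$, $\sigma_S^2$ the objects defined as
above for \eqref{e:strat}, and we set $\cA u=g\cdot\nabla u$. The setting is that
of \cite{APV}: the two diffusions do not explode, and their generators have
discrete spectrum. The last assumption is only a convenience, and
Remark~\ref{re:general} removes it. Let $H_L$ and $H_S$ be the closures of
$C_c^\infty(\R^d)$, among weakly differentiable functions, for the squared norms
\[
\nm{u}^2+\nm{\nabla u}^2
\qquad\text{and}\qquad
\nm{u}^2+\nm{\nabla u}^2+\nm{\cA u}^2 .
\]
The second norm is the larger, so $H_S\subset H_L$. As in the earlier proofs, the
starting point is the weak form of the generators.

\begin{proposition}[Weak form of the generators]\label{pr:weak}
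Assume \eqref{e:div}. The operators $\cL$ and $\cL_S$ are self-adjoint in
$L^2(\pi)$, and the kernel of each consists of the constants. For
$\phi\in L^2(\pi)$, the equations $-\cL\psi_L=\phi$ and $-\cL_S\psi_S=\phi$ mean,
respectively, that $\psi_L\in H_L$, $\psi_S\in H_S$ and
\begin{align}
\ip{\nabla\psi_L}{\nabla v}&=\ip{\phi}{v}
 &&\text{for all } v\in H_L,\label{e:weakL}\\
\ip{\nabla\psi_S}{\nabla v}+\ip{\cA\psi_S}{\cA v}&=\ip{\phi}{v}
 &&\text{for all } v\in H_S.\label{e:weakS}
\end{align}
\end{proposition}

The main result is \cite[Theorem 1.3]{APV}, which we state with its exact
remainder.

\begin{theorem}[Smaller asymptotic variance and larger spectral gap]\label{th:main}
Assume \eqref{e:div}. For every $\phi\in L^2(\pi)$,
\begin{equation}\label{e:id}
\sigma_L^2(\phi)-\sigma_S^2(\phi)
=\nm{\nabla\psi_L-\nabla\psi_S}^2+\nm{\cA\psi_S}^2 .
\end{equation}
Consequently $\sigma_S^2(\phi)\le\sigma_L^2(\phi)$ and $\lambda_L\le\lambda_S$.
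\end{theorem}

The existing arguments for these samplers treat the two inequalities separately.
In \cite{APV}, the gaps are compared by the Rayleigh principle, and the variances
by two chains of operator identities involving the auxiliary function
$(-\cL)^{-1}(-\cA^2)\psi_S$. Rey-Bellet and Spiliopoulos
\cite[Lemmas 1 and 2]{RBS} use a semigroup estimate for the gap, and conjugation
by $(-\cL)^{1/2}$ with the spectral theorem for the variance. They assume that
the perturbation is defined on the whole domain of $\cL$, which can fail for
\eqref{e:strat} even when $g$ is linear (Section~\ref{se:example}). The shortest
route we know of combines the Rayleigh principle with the comparison of Huang,
Mao and Wang \cite[Theorem 2.2]{HMW}, which rests on a second extremal principle,
expressing $1/\sigma^2$ as a constrained minimum of the Dirichlet form.

The proof below needs neither extremal principle. It consists of three
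substitutions in \eqref{e:weakL}--\eqref{e:weakS}, and it compares the two
dynamics only once, since the gap inequality is read off from the variance
inequality.

\begin{remark}
The ingredients are classical, and only the economy of the proof is claimed here.
That a larger quadratic form has a smaller inverse is a standard Hilbert space
fact \cite[Ch.~VI, \S2]{Kato}. Its proof by the Cauchy--Schwarz inequality is a
close relative of ours, as is the completion of the square behind the Dirichlet
principle. In Monte Carlo theory this fact underlies the orderings of
\cite{Peskun,CPS,Tierney}. The link between the worst-case variance and the gap
is also well known. Finally, \eqref{e:id} is implicit in \cite{APV}, because the
auxiliary function used there is formally equal to $\psi_L-\psi_S$. Starting from
this difference makes the operator manipulations unnecessary.
\end{remark}

\section{Proof of the main results}\label{se:proofs}

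\begin{proof}[Proof of Proposition \ref{pr:weak}]
It suffices to treat \eqref{e:strat}, since \eqref{e:lang} is the case $g=0$. By
the Stratonovich chain rule and \eqref{e:div}, for smooth $u$ the It\^o drift of
$u(X(t))$ is $\cG u(X(t))$, where
\begin{equation}\label{e:G}
\cG u=\Delta u-\nabla V\cdot\nabla u+\cA^2u
=\pi^{-1}\ddiv\big(\pi\nabla u+\pi g\,\cA u\big).
\end{equation}
Integrating $-\cG\psi_S=\phi$ by parts against $v\pi$ gives \eqref{e:weakS}. That
the generator in $L^2(\pi)$ is exactly the self-adjoint operator defined by this
weak equation (the Friedrichs extension) is standard, and a verification is
included in Remark~\ref{re:domain}. Constants belong to its kernel because there
is no explosion. Conversely, \eqref{e:weakS} with $\phi=0$ and $v=\psi_S$ forces
$\nabla\psi_S=0$.
\end{proof}

Since the spectra are discrete, $\lambda_L$ and $\lambda_S$ are therefore positive
eigenvalues. For $\phi\in L^2_0(\pi)$, each Poisson equation is solved by dividing
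the coefficients of $\phi$ in an orthonormal eigenbasis by the eigenvalues. In
particular $\nm{\psi_L}\le\nm{\phi}/\lambda_L$.

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume $\pi(\phi)=0$. Take $v=\psi_L$ and $v=\psi_S\in H_S\subset H_L$ in
\eqref{e:weakL}, and $v=\psi_S$ in \eqref{e:weakS}:
\[
\nm{\nabla\psi_L}^2=\sigma_L^2(\phi),\qquad
\ip{\nabla\psi_L}{\nabla\psi_S}=\sigma_S^2(\phi),\qquad
\nm{\nabla\psi_S}^2+\nm{\cA\psi_S}^2=\sigma_S^2(\phi).
\]
The right-hand side of \eqref{e:id} thus expands to
$\sigma_L^2(\phi)-2\sigma_S^2(\phi)+\sigma_S^2(\phi)$. This proves \eqref{e:id}
and the variance inequality. Now choose $\phi$ with $-\cL_S\phi=\lambda_S\phi$ and
$\nm{\phi}=1$. Then $\psi_S=\phi/\lambda_S$, so
\[
1/\lambda_S=\sigma_S^2(\phi)\le\sigma_L^2(\phi)=\ip{\phi}{\psi_L}\le1/\lambda_L .
\qedhere
\]
\end{proof}

\begin{remark}[No spectral assumption is needed]\label{re:general}
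In general the Poisson equation may have no solution, and for $\phi\in L^2_0(\pi)$
definition \eqref{e:var} is read as
$\sigma_L^2(\phi)=\lim_{\eps\downarrow0}\ip{\phi}{(\eps-\cL)^{-1}\phi}\in[0,\infty]$,
and likewise for $\sigma_S^2$. For $\eps>0$ the functions $(\eps-\cL)^{-1}\phi$
and $(\eps-\cL_S)^{-1}\phi$ always exist. They satisfy \eqref{e:weakL} and
\eqref{e:weakS} with $\ip{\nabla u}{\nabla v}$ replaced by
$\eps\ip{u}{v}+\ip{\nabla u}{\nabla v}$. The same three substitutions give
\[
\ip{\phi}{(\eps-\cL_S)^{-1}\phi}\le\ip{\phi}{(\eps-\cL)^{-1}\phi}.
\]
Letting $\eps\downarrow0$ yields $\sigma_S^2(\phi)\le\sigma_L^2(\phi)$. Taking
instead the supremum over unit vectors $\phi\in L^2_0(\pi)$ yields
$(\eps+\lambda_S)^{-1}\le(\eps+\lambda_L)^{-1}$, that is,
$\lambda_L\le\lambda_S$.
\end{remark}

\begin{remark}[Strict improvement]
Let $0\neq\phi\in L^2_0(\pi)$. If $\sigma_S^2(\phi)=\sigma_L^2(\phi)$, then
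\eqref{e:id} gives $\cA\psi_S=0$, while $\ip{\phi}{\psi_S}>0$. Hence the variance
decreases strictly whenever $\phi$ is orthogonal to the functions annihilated by
$\cA$, as announced in \cite[Remark 4]{APV}.
\end{remark}

\begin{remark}[The domain of the generator]\label{re:domain}
The identification of the generator with the operator of its quadratic form is
used without proof in \cite{APV,HMW}. It is independent of the comparison, and we
check it for completeness.

The left-hand side of \eqref{e:weakS} is a densely defined, closed, symmetric,
nonnegative form $\mathcal E$ on $H_S$. Any such form defines, through its weak
equation, a self-adjoint operator $-\cT\ge0$ \cite[Ch.~VI, \S2]{Kato}. Fix
$\eps>0$ and $\phi\in C_c^\infty(\R^d)$. On the closed ball $\overline B_n$ of
radius $n$, the operator $\cG$ is uniformly elliptic with smooth coefficients, so
$(\eps-\cG)u_n=\phi$ has a solution $u_n\in C^2(\overline B_n)$ vanishing on the
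boundary \cite[Theorem 6.14]{GT}. Extend it by zero. By \eqref{e:G}, $u_n$ is the
orthogonal projection of $(\eps-\cT)^{-1}\phi$ onto $H^1_0(B_n)\subset H_S$ for
the scalar product $\eps\ip{\cdot}{\cdot}+\mathcal E$. These subspaces increase
and have dense union, so $u_n\to(\eps-\cT)^{-1}\phi$ in $L^2(\pi)$. On the other
hand, let $\tau_n$ be the exit time from $B_n$ and $P_t\phi(x)=\E_x\phi(X(t))$.
It\^o's formula and $\tau_n\uparrow\infty$ give
\[
u_n(x)=\E_x\int_0^{\tau_n}e^{-\eps t}\phi(X(t))\,dt
\;\longrightarrow\;\int_0^\infty e^{-\eps t}P_t\phi(x)\,dt .
\]
By uniqueness of Laplace transforms, $P_t\phi=e^{t\cT}\phi$. A monotone class
argument extends this to bounded Borel $\phi$, and hence $\cL_S=\cT$.
\end{remark}

\section{An explicit example}\label{se:example}

We illustrate \eqref{e:id} on the standard Gaussian distribution in the plane,
$V(x)=|x|^2/2$, with $g(x)=\sqrt\delta\,(x_2,-x_1)$ and $\delta>0$. In polar
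coordinates, $\cA=-\sqrt\delta\,\partial_\theta$. For $n\ge1$, let $\phi_n$ be
$r^n\cos n\theta$, normalized in $L^2(\pi)$. These polynomials are orthonormal,
harmonic and homogeneous of degree $n$, so that $-\cL\phi_n=n\phi_n$ and
$-\cA^2\phi_n=\delta n^2\phi_n$. For the observable $\phi_n$ we obtain
$\psi_L=\phi_n/n$ and $\psi_S=\phi_n/(n+\delta n^2)$, and \eqref{e:id} reads
\[
\frac1n-\frac1{n+\delta n^2}
=\frac{\delta^2n}{(1+\delta n)^2}+\frac{\delta}{(1+\delta n)^2}.
\]
The term $\nm{\cA\psi_S}^2$ accounts for most of the gain when $\delta n$ is
small, and the gradient term does so when $\delta n$ is large.

This example also shows the advantage of the weak form. The function
$u=\sum_n n^{-2}\phi_n$ lies in the domain of $\cL$, but $\cA^2u\notin L^2(\pi)$,
so the domain hypothesis of \cite{RBS} fails. Similarly, $\sum_n n^{-3/2}\phi_n$
lies in $H_L$ but not in $H_S$. Neither fact affects the proof of
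Theorem~\ref{th:main}, which uses only the inclusion $H_S\subset H_L$ and applies
$\cA$ to $\psi_S$ alone.

\end{document}
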